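# Margin based Spectral Graph Cuts and their Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much of the Laplacian spectrum is needed to reproduce a graph labeling which has a margin at every node. Suppose that no node has more than weight $s$ towards the opposite class. We prove that, on every weighted graph, some combination of the eigenvectors with eigenvalue below $\kappa s$ has the correct sign on all but a fraction $16^{-\kappa+O(\sqrt\kappa)}$ of the $n$ nodes. In particular, the eigenvalues up to $(\frac14+o(1))\,s\log_2 n$ suffice to reproduce the labeling exactly. If $\kappa s$ is the third eigenvalue and the larger class holds a share $p$ of the nodes, the sign of the Fiedler vector errs on a fraction at most $p^{(4-o(1))\kappa}$. The constants $16$, $\frac14$ and $4$ are optimal, already for simple regular graphs in which the cut is a matching. Finally, a rounding by linear programming recovers $k$ clusters from $k$ eigenvectors, under a gap condition whose constants depend neither on $k$ nor on the cluster sizes.

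**Keywords:** Graph Cuts, Transductive Inference, Spectral Clustering, Heat Semigroup, Linear Programming

## 1 Introduction

Cutting a graph along its first Laplacian eigenvectors goes back to Fiedler [6], and became a standard tool through work such as [17]. Two kinds of recovery guarantee are available on a fixed graph. Mean square arguments bound the fraction of misplaced nodes by the ratio of a cut value to an eigenvalue, see e.g. [13, 16]. Entrywise arguments give exact recovery, and here the closest work is that of Boedihardjo, Deng and Strohmer [3], which builds on [5]. Consider $k$ clusters, each with algebraic connectivity at least $\lambda$, and let no node have more than weight $s$ towards the other clusters. Recovery is proved in [3] for $\lambda\ge Cs\ln n$, where $C$ depends on $k$ and on the imbalance of the clusters. It is left open there whether a constant ratio $\lambda/s$ suffices, as it does for a semidefinite relaxation [10]. Exponentially small error rates with sharp exponents are known for stochastic block models [1, 19], where they rest on the independence of the edges.

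Pelckmans, Shawe-Taylor, Suykens and De Moor [15] use the spectrum to study transduction. They consider labelings $q\in\{-1,1\}^n$ which agree with the weighted vote of their neighbors, either with a margin on average or with a margin at every node. The first condition bounds the cut weight $\mathrm{CUT}(q)$, and they show that such a labeling is the sign of a combination of low eigenvectors. Let $E_\Lambda$ be the span of the eigenvectors with eigenvalue below $\Lambda$, and let $\mathrm{err}(g)$ count the nodes where $q_ig_i\le0$. In the present normalization their argument gives

$$\min_{g\in E_\Lambda}\mathrm{err}(g)\le\frac{4\,\mathrm{CUT}(q)}{\Lambda}.\tag{1}$$

The complete graph with $\Lambda=n$ shows that (1) is tight up to the factor 4. No spectral statement is given in [15] for a margin at every node.

This paper determines what that stronger condition is worth. Let $s$ be the largest weight from one node to the opposite class, and put $N=2\,\mathrm{CUT}(q)/s\le n$ and $\kappa=\Lambda/s$. The right side of (1) is then $2N/\kappa$. The main result is that the error in fact decays exponentially:

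$$\min_{g\in E_\Lambda}\mathrm{err}(g)\le N\cdot16^{-\kappa+O(\sqrt\kappa)}.\tag{2}$$

The error is zero as soon as

$$\Lambda\ \ge\ \frac{s\,(\sqrt{\ln n}+3)^2}{\ln16}=\Big(\frac14+o(1)\Big)\,s\log_2n.\tag{3}$$

No randomness, balance or eigengap is assumed. The base $16$ and the constant $\frac14$ are best possible. The example which shows this also answers the question of [3] in the negative, for rounding by any threshold and hence for rounding by 2-means.

The base $16=2^4$ has two sources. A random walk keeps its label with probability above $\frac12$ until time $t=(\ln2)/s$. After time $t$, the heat flow started at $q$ is close to a vector of $E_\Lambda$ outside a fraction of about $e^{-4\Lambda t}$ of the nodes. A mean square estimate gives only $e^{-2\Lambda t}$, and the exponent is doubled by running the flow in complex time.

Section 2 proves (2) and (3). Section 3 treats transduction, the Fiedler cut and clustering with many classes. Section 4 constructs the extremal graphs.

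## 2 Spectral Cuts of a Deterministic Graph

### 2.1 Margins and Leaks

Let the graph have nodes $V=\{1,\dots,n\}$, $n\ge3$, weights $w_{ij}=w_{ji}\ge0$ with $w_{ii}=0$, and degrees $d_i=\sum_jw_{ij}$. Give each node a mass $\mu_i>0$ and define

$$(Lf)_i=\frac1{\mu_i}\sum_jw_{ij}(f_i-f_j).$$

Unit masses give the Laplacian $D-W$ of the introduction, and $\mu_i=d_i$ gives the normalized Laplacian. Write

$$\langle f,g\rangle=\sum_i\mu_if_ig_i,\qquad\|f\|_r^r=\sum_i\mu_i|f_i|^r,\qquad\|f\|_\infty=\max_i|f_i|.$$

Let $\mu(S)$ be the mass of a set $S$, and let $\mathrm{av}(f)=\langle f,\mathbf 1\rangle/\mu(V)$. Put $\ell_0=\ln(\mu(V)/\min_i\mu_i)$, which is $\ln n$ for unit masses. Fix an orthogonal eigenbasis $u_1=\mathbf 1,u_2,\dots,u_n$ of $L$, with eigenvalues $0=\sigma_1\le\dots\le\sigma_n$, and let $E_\Lambda=\mathrm{span}\{u_k:\sigma_k<\Lambda\}$.

For a labeling $q$, let $\mathrm{CUT}(q)$ be the total weight of the edges between the two classes, each counted once. The error of $g\in\mathbb R^n$ is $\mathrm{err}(g)=\mu\{i:q_ig_i\le0\}$.

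**Definition 1 (Leak)** *The leak of $q$ at node $i$ is*

$$s_i(q)=\frac1{\mu_i}\sum_{j:\,q_j\ne q_i}w_{ij}.$$

*For $s>0$, the class $\mathbb H(s)$ consists of the labelings with $s_i(q)\le s$ for all $i$.*

The margin of [15] at node $i$ equals $(d_i-2\mu_is_i(q))/\sqrt n$. For unit masses, the class $\mathbb H_\rho$ of labelings with margin at least $\rho$ at every node is therefore contained in $\mathbb H(s)$ with $s=(\max_id_i-\rho\sqrt n)/2$. The two classes coincide on regular graphs.

For $q\in\mathbb H(s)$, let $N$ denote any positive number with

$$2\,\mathrm{CUT}(q)/s\ \le\ N\ \le\ \mu(V).\tag{4}$$

The choice $N=\mu(V)$ is always allowed, because $2\,\mathrm{CUT}(q)=\sum_i\mu_is_i(q)$. From $(Lq)_i=2q_is_i(q)$ one gets

$$\|Lq\|_\infty\le2s,\qquad\|Lq\|_1\le2sN.\tag{5}$$

The entry $(e^{-tL}q)_i$ is the expected label at time $t$ of the walk which starts at $i$ and jumps from $x$ to $y$ at rate $w_{xy}/\mu_x$. This walk changes class at rate at most $s$. It has thus made no change by time $t$ with probability at least $e^{-st}$, and so

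$$2e^{-st}-1\ \le\ q_i\,(e^{-tL}q)_i\ \le\ 1.\tag{6}$$

### 2.2 Heat Flow on the Upper Spectrum

The first lemma is the finite case of a theorem of Liskevich and Perelmuter [11]. We include a short proof along the lines of [7].

**Lemma 1 (Sector of Contraction)** *Let $2\le r<\infty$ and $z=te^{\mathrm i\theta}$, with $t\ge0$ and $\cos\theta\ge1-2/r$. Then $\|e^{-zL}h\|_r\le\|h\|_r$ for all $h\in\mathbb C^n$.*

**Proof:** The map $J(c)=|c|^{r-2}c$ is continuously differentiable on $\mathbb C=\mathbb R^2$. Its derivative at $c\ne0$ in the direction $\delta$ is

$$J'(c)\delta=|c|^{r-2}\Big(\frac r2\,\delta+\Big(\frac r2-1\Big)\frac c{\bar c}\,\bar\delta\Big).$$

Hence

$$\mathrm{Re}\big(e^{\mathrm i\theta}\delta\,\overline{J'(c)\delta}\big)\ge|c|^{r-2}|\delta|^2\Big(\frac r2\cos\theta-\frac r2+1\Big)\ge0.$$

Integrating along the segment from $\beta$ to $\alpha$, with $\delta=\alpha-\beta$, gives $\mathrm{Re}\big(e^{\mathrm i\theta}(\alpha-\beta)\overline{(J(\alpha)-J(\beta))}\big)\ge0$ for all $\alpha,\beta\in\mathbb C$. For $x=\exp(-te^{\mathrm i\theta}L)h$ it follows that

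$$\frac d{dt}\|x\|_r^r=-r\sum_{i<j}w_{ij}\,\mathrm{Re}\Big(e^{\mathrm i\theta}(x_i-x_j)\overline{(J(x_i)-J(x_j))}\Big)\le0.$$

□

The next lemma is the key step. Decay of the heat flow on the upper spectrum, in norms other than the Euclidean one, was studied for the hypercube in [14], and for mean zero functions and general semigroups in [8]. The idea of deriving heat kernel bounds from the Phragmén–Lindelöf principle is taken from [4].

**Lemma 2 (Decay on the Upper Spectrum)** *Let $\Lambda>0$, $0<M<N$ and $\tau=\ln(N/M)/(4\Lambda)$. Let $f,h\in\mathbb R^n$ satisfy*

$$f\perp E_\Lambda,\quad\|f\|_1\le1,\quad\|f\|_\infty\le1/M,\quad\|h\|_\infty\le1,\quad\|h\|_1\le N.$$

*Then for all $t\ge\tau$,*

$$|\langle f,e^{-tL}h\rangle|\le\exp\Big(-\frac{\Lambda(t-\tau)^2}t\Big).\tag{7}$$

**Proof:** Let $\psi(z)=\langle f,e^{-zL}h\rangle$, with the pairing extended bilinearly. For $z=|z|e^{\mathrm i\theta}$ with $0<|\theta|\le\pi/2$, choose $r$ by $1/r=(1-\cos\theta)/2$, and let $r'$ be the conjugate exponent. The hypotheses give $\|f\|_{r'}\le M^{-1/r}$ and $\|h\|_r\le N^{1/r}$. By Hölder's inequality and Lemma 1,

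$$|\psi(z)|\le(N/M)^{1/r}=\exp\big(2\Lambda\tau(1-\cos\theta)\big).\tag{8}$$

The resulting bound extends to $\theta=0$ by continuity. Now consider

$$F(z)=\psi(z)\exp\big(\Lambda(z-2\tau+\tau^2/z)\big)\quad\text{on}\quad\Omega=\{\mathrm{Re}\,z\ge0,\ |z|\ge\tau\}.$$

Since $f\perp E_\Lambda$, the function $\psi(z)e^{\Lambda z}$ is a finite combination of terms $e^{-(\sigma_k-\Lambda)z}$ with $\sigma_k\ge\Lambda$. So $F$ is holomorphic and bounded on $\Omega$. Moreover

$$\mathrm{Re}(z-2\tau+\tau^2/z)=\big(|z|+\tau^2/|z|\big)\cos\theta-2\tau.$$

On the boundary of $\Omega$ one has $|z|=\tau$ or $\cos\theta=0$. In both cases this expression equals $-2\tau(1-\cos\theta)$, so that $|F|\le1$ there by (8).

For $\eta>0$, the function $F(z)/(1+\eta z)$ has modulus at most 1 on the boundary and vanishes at infinity. By the maximum principle it has modulus at most 1 on $\Omega$. Letting $\eta\to0$ gives $|F(t)|\le1$ for $t\ge\tau$, which is (7).

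□

### 2.3 Representing a Labeling with Margin

Duality turns Lemma 2 into an approximation statement, as is usual for polynomial threshold functions, see e.g. [2].

**Lemma 3 (Approximation of the Smoothed Labeling)** *Let $q\in\mathbb H(s)$, let $N$ satisfy (4), and let $\kappa,\ell>0$. Put*

$$\tau=\frac\ell{4\kappa s},\qquad\varepsilon=\frac{2+\sqrt\ell}\kappa.$$

*There is a $g\in E_{\kappa s}$ such that $x=e^{-\tau L}q-g$ satisfies*

$$\mu\{i:|x_i|>\varepsilon\}<Ne^{-\ell},\qquad|\mathrm{av}(x)|\le\varepsilon.$$

**Proof:** Put $\Lambda=\kappa s$ and $M=Ne^{-\ell}$, so that $\tau$ is as in Lemma 2. Let $B=\{f:\|f\|_1\le1,\ \|f\|_\infty\le1/M\}$, and define a norm by $\|x\|_*=\max_{f\in B}\langle f,x\rangle$. Linear programming duality gives

$$\min_{g\in E_\Lambda}\|e^{-\tau L}q-g\|_*=\max_{f\in B,\ f\perp E_\Lambda}\langle f,e^{-\tau L}q\rangle.\tag{9}$$

For such an $f$ one has $\langle f,e^{-tL}q\rangle\to0$ as $t\to\infty$. By (5), Lemma 2 applies to $h=Lq/(2s)$. Therefore

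$$\langle f,e^{-\tau L}q\rangle=\int_\tau^\infty\langle f,e^{-tL}Lq\rangle\,dt\le2s\int_\tau^\infty e^{-\Lambda(t-\tau)^2/t}\,dt.$$

Substitute $y=(t-\tau)/\sqrt t$, which increases from $0$ to $\infty$. As $\sqrt t=y+\tau/\sqrt t\le y+\sqrt\tau$, one has $t-\tau\le y^2+y\sqrt\tau$. Integration by parts bounds the last integral by

$$\int_0^\infty(y^2+y\sqrt\tau)\,2\Lambda y\,e^{-\Lambda y^2}dy=\frac1\Lambda+\frac12\sqrt{\frac{\pi\tau}\Lambda}=\frac1\Lambda\Big(1+\frac{\sqrt{\pi\ell}}4\Big)\le\frac\varepsilon{2s}.$$

A minimizer $g$ in (9) thus has $\|x\|_*\le\varepsilon$.

If $S=\{i:|x_i|>\varepsilon\}$ had mass at least $M$, then $f=\mathrm{sign}(x)\mathbf 1_S/\mu(S)$ would lie in $B$ and give $\langle f,x\rangle>\varepsilon$. So $\mu(S)<M$. The bound on the average follows from $\pm\mathbf 1/\mu(V)\in B$.

□

The parameters of Lemma 3 satisfy

$$s\tau+\varepsilon<\frac{(\sqrt\ell+3)^2}{4\kappa},\qquad s\tau+2\varepsilon=\frac{(\sqrt\ell+4)^2}{4\kappa}.\tag{10}$$

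**Theorem 1 (Exponential Error Bound)** *Let $q\in\mathbb H(s)$, let $N$ satisfy (4), and let $\kappa\ln16>9$. There is a $g\in E_{\kappa s}$ with*

$$\mathrm{err}(g)<N\exp\Big(-\big(\sqrt{\kappa\ln16}-3\big)^2\Big).\tag{11}$$

*In particular, every $q\in\mathbb H(s)$ is the sign of a vector without zero entries in $E_{\Lambda_0}$, where*

$$\Lambda_0=\frac{s\,(\sqrt{\ell_0}+3)^2}{\ln16}.$$

**Proof:** Apply Lemma 3 with $\sqrt\ell=\sqrt{\kappa\ln16}-3$. By (10), $s\tau+\varepsilon<\ln2$, and hence $2e^{-s\tau}>e^\varepsilon>1+\varepsilon$. At each node with $|x_i|\le\varepsilon$, inequality (6) gives

$$q_ig_i\ge2e^{-s\tau}-1-\varepsilon>0.$$

This proves (11). For $N=\mu(V)$ and $\kappa=\Lambda_0/s$, the right side of (11) equals $\min_i\mu_i$, so no node is in error.

□

## 3 Algorithms

### 3.1 Transduction by Linear Programming

In [15], learning over $\mathbb H_\rho$ leads to an integer program whose direct relaxation is reported to perform poorly. Theorem 1 provides a different relaxation, together with a spectral bound on the VC dimension of the class, called the Kingdom-capacity there. Set $\mathrm{sign}(0)=1$.

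**Corollary 1 (Generalization Bound)** *Let $d=\dim E_{\Lambda_0}$. The VC dimension of $\mathbb H(s)$ is at most $d$. Suppose that the true labeling $y$ lies in $\mathbb H(s)$ and is observed on a set $\mathcal S$ of $n_s$ nodes, drawn uniformly without replacement. Then the linear program*

$$\text{find }g\in E_{\Lambda_0}\quad\text{s.t.}\quad y_ig_i\ge1\quad\forall i\in\mathcal S$$

*is feasible. With probability at least $1-\delta$, the sign of every solution differs from $y$ on a fraction at most $\big(d\ln(en/d)+\ln(1/\delta)\big)/n_s$ of the nodes.*

**Proof:** Feasibility follows from Theorem 1 by scaling. The signs of a $d$-dimensional space form a class of VC dimension at most $d$, and this class contains $\mathbb H(s)$. By Sauer's lemma it has at most $(en/d)^d$ members. A member which errs on more than a fraction $\eta$ of the nodes fits the sample with probability at most $e^{-\eta n_s}$. A union bound finishes the proof.

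□

### 3.2 The Fiedler Cut

Without observed labels, the simplest choice is to cut by the sign of $u_2$. Its error exponent depends on the balance of the classes.

**Theorem 2 (Error of the Fiedler Cut)** *Let $q\in\mathbb H(s)$, let its larger class have mass $p\,\mu(V)$ with $\frac12\le p<1$, and let $N$ satisfy (4). Put $\kappa=\sigma_3/s$. If $\kappa\ln(1/p)>4$, then*

$$\min\{\mathrm{err}(u_2),\mathrm{err}(-u_2)\}<N\exp\Big(-\big(2\sqrt{\kappa\ln(1/p)}-4\big)^2\Big).\tag{12}$$

*In particular, the Fiedler cut is exact when $\sigma_3\ge s(\sqrt{\ell_0}+4)^2/(4\ln(1/p))$.*

**Proof:** Apply Lemma 3 with $\sqrt\ell=2\sqrt{\kappa\ln(1/p)}-4$. By (10), $s\tau+2\varepsilon=\ln(1/p)$, so that $e^{-s\tau}=pe^{2\varepsilon}>p+\varepsilon$.

Since $E_{\sigma_3}\subseteq\mathrm{span}(\mathbf 1,u_2)$, one can write $g=\mathrm{av}(g)\mathbf 1+cu_2$. The heat flow preserves averages, hence $|\mathrm{av}(g)|\le|\mathrm{av}(q)|+\varepsilon=2p-1+\varepsilon$. At each node with $|x_i|\le\varepsilon$, inequality (6) gives

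$$q_i\,(cu_2)_i\ge(2e^{-s\tau}-1-\varepsilon)-(2p-1+\varepsilon)=2(e^{-s\tau}-p-\varepsilon)>0.$$

The other nodes have mass below $Ne^{-\ell}<\mu(V)$. So $c\ne0$, and (12) follows. For the last claim take $N=\mu(V)$ and note that $\ell\ge\ell_0$.

□

By Theorem 1, the best threshold on $u_2$ has error at most $N\cdot16^{-\kappa+O(\sqrt\kappa)}$ for every $p$. Section 4 shows that for $p>\frac12$ the threshold zero really has the smaller exponent in the worst case.

### 3.3 Clustering with Many Classes

The entrywise bound of [3] assumes $\lambda\ge16(1+c)\,s\ln n$, where $c\ge k$ is the ratio of $n$ to the size of the smallest cluster. The following rounding removes the dependence on $c$ and $k$. Since $\sigma_{k+1}\ge\lambda$, its hypothesis is implied by theirs.

**Theorem 3 (Rounding by Linear Programming)** *Let $V$ be partitioned into $k$ clusters, $2\le k<n$, and let each node $i$ have weight at most $s\mu_i$ towards the other clusters, where $s>0$. Assume that*

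$$\sigma_{k+1}\ge s\,(\sqrt{\ell_0}+3)^2,$$

*and let $U=\mathrm{span}(u_1,\dots,u_k)$. Then nodes $i$ and $j$ lie in different clusters if and only if*

$$\max\{g_i-g_j:\ g\in U,\ \|g\|_\infty\le1\}>1.$$

**Proof:** Let $Y$ be the $k$-dimensional space of vectors which are constant on each cluster. Every labeling $q\in Y$ lies in $\mathbb H(s)$. Apply Lemma 3 to it with $N=\mu(V)$, $\ell=\ell_0$ and $\kappa=\sigma_{k+1}/s$. This gives a $g\in U$ with $\|e^{-\tau L}q-g\|_\infty\le\varepsilon$, and $s\tau+\varepsilon<\frac14$ by (10). Inequality (6) says that $\|e^{-\tau L}q-e^{-s\tau}q\|_\infty\le1-e^{-s\tau}$. Hence

$$\|e^{s\tau}g-q\|_\infty\le(1+\varepsilon)e^{s\tau}-1<e^{1/4}-1<0.29.$$

By convexity, every $y\in Y$ is within $0.29\|y\|_\infty$ of $U$ in the maximum norm.

Let $\Phi(y)$ be the point of $U$ nearest to $y$ in the norm $\|\cdot\|_r$, with $2\le r<\infty$. By strict convexity $\Phi$ is well defined and continuous, and $\Phi(\alpha y)=\alpha\Phi(y)$ for all real $\alpha$. For $r$ large enough,

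$$\|\Phi(y)-y\|_\infty\le0.3\,\|y\|_\infty\qquad\forall y\in Y.\tag{13}$$

The map $\Phi:Y\to U$ is onto. Indeed, for $0\ne g\in U$ it induces an odd continuous map from the unit sphere of $Y$ to the $(k-1)$-dimensional space $U/\mathbb Rg$. By the Borsuk–Ulam theorem this map has a zero $y$. Then $\Phi(y)$ is a multiple of $g$, which is nonzero by (13), and it remains to rescale $y$.

If $i$ and $j$ lie in different clusters, take a labeling $q\in Y$ with $q_i=1$ and $q_j=-1$. Then $g=\Phi(q)/1.3$ is feasible and $g_i-g_j\ge1.4/1.3>1$. If they lie in the same cluster, write any feasible $g$ as $\Phi(y)$. By (13), $\|y\|_\infty\le1/0.7$, and $y_i=y_j$ gives $g_i-g_j\le0.6/0.7<1$.

□

## 4 An Extremal Example

In this section all edges and nodes have unit weight and mass. The *gap* of a graph is its second Laplacian eigenvalue. Asymptotic notation refers to $\lambda\to\infty$ with $p$ and $T$ fixed.

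**Theorem 4 (Optimality)** *Fix $\frac12\le p<1$ and $T>\ln(1/p)$. For every large integer $\lambda$ there is a simple regular graph with $n=e^{(4T+o(1))\lambda}$ nodes and degree $O(\lambda^3)$, and a labeling $q$, with the following properties.*

1. *The cut edges form a matching, the positive class has $(p+o(1))n$ nodes, and each class induces a subgraph with gap at least $\lambda$. Moreover $\sigma_2\le2$ and $\sigma_3\ge\lambda$.*
2. *The vector $u_2$ takes both signs on the positive class.*
3. *If $T>\ln2$, there are positive nodes $o^+,z^+$ and negative nodes $o^-,z^-$ with $u_2(o^+)<u_2(o^-)$ and $u_2(z^+)>u_2(z^-)$. Hence no vector in $E_\lambda=\mathrm{span}(\mathbf 1,u_2)$ has sign $q$.*

Each class will carry a weakly biased birth and death chain. Such a chain has a large gap but is slow to leave its thin end, much as the walk on a Ramanujan graph is slow to leave a ball [12]. A walk started in the thin end then has time to leak into the bulk of the other class.

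**Proof:** *Step 1: a layered graph.* Put

$$a=\lambda(\lambda+1)^2,\qquad b=\lambda^3,\qquad v=a-b+1,$$

$$j_0=\lceil\lambda^{7/4}\rceil,\qquad j_1=2j_0+\lceil vT\rceil,\qquad j_2=j_1+j_0.$$

The graph $H$ has levels $V_0,\dots,V_{j_2}$, of sizes $n_0=a$ and $n_{j+1}=\lceil an_j/b\rceil$. By induction, $(a/b)^ja\le n_j\le(a/b)^j(a+j)$. Let $A=V_0\cup\dots\cup V_{j_1}$. Since $\ln(a/b)=(2+o(1))/\lambda$ and $j_2=(2T+o(1))\lambda^2$, for large $\lambda$ one has

$$|H|=e^{(4T+o(1))\lambda},\qquad\frac{|A|}{|H|}\le(j_1+1)\Big(\frac ba\Big)^{j_0}\le e^{-\lambda^{3/4}}.\tag{14}$$

Number each level from zero. For $j<j_2$, join node $x$ of $V_j$ to the nodes $ax,\dots,ax+a-1$ of $V_{j+1}$, taken modulo $n_{j+1}$. Each node below the top level then has $a$ upper neighbors. Each node above the bottom level has $b-1$ or $b$ lower neighbors, because $b-1<an_j/n_{j+1}\le b$.

On the top level place a simple graph with degrees at most $8a$ and gap at least $2a$. To see that one exists, join each pair independently with probability $4a/n_{j_2}$. The degree bound fails with probability at most $n_{j_2}e^{-4a/3}$. For the gap we use the matrix Chernoff inequality [18]. It states that if independent positive semidefinite $m\times m$ matrices have norm at most $\beta$ and their expected sum has least eigenvalue $\nu$, then their sum has least eigenvalue at most $\nu/2$ with probability at most $me^{-\nu/(8\beta)}$. On $\mathbf 1^\perp$ it applies with $\nu=4a$ and $\beta=2$, so the gap bound fails with probability at most $n_{j_2}e^{-a/4}$. Both probabilities tend to zero by (14).

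*Step 2: $H$ has gap at least $\lambda$.* Let $f$ sum to zero on the top level. For an edge from a node $x$ to an upper neighbor $y$,

$$(f_x-f_y)^2\ge\frac{f_x^2}{\lambda+1}-\frac{f_y^2}\lambda.$$

Sum this over all such edges. The coefficient of $f_x^2$ is at least $a/(\lambda+1)-b/\lambda=\lambda$ below the top level, and at least $-\lambda^2$ on it. The edges within the top level contribute at least $2a\sum_{x\in V_{j_2}}f_x^2$, and $2a-\lambda^2\ge\lambda$. Thus $\langle f,Lf\rangle\ge\lambda\|f\|_2^2$ on a subspace of codimension one, as required.

*Step 3: the walk is slow to leave $A$.* Start the walk on $H$ at a node $o\in V_{j_0}$. Let $Y_t$ be its level, and let $\zeta$ be the first time at which $Y_t\in\{0,j_1\}$. Before $\zeta$, the level makes unit jumps at total rate at most $2a$, with a drift $\delta_t\in[0,v]$. So

$$W_t=Y_{t\wedge\zeta}-j_0-\int_0^{t\wedge\zeta}\delta_u\,du$$

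is a martingale with $E[W_T^2]\le2aT$. If $\zeta\le T$, then either $W_T\le-j_0$ or $W_T\ge j_1-j_0-vT\ge j_0$. Chebyshev's inequality gives

$$P(\text{the walk leaves }A\text{ by time }T)\le P(\zeta\le T)\le2aT/j_0^2=o(1).\tag{15}$$

*Step 4: joining two copies.* Put $R_-=\lambda$ and $R_+=\lceil\lambda p/(1-p)\rceil\ge\lambda$. Let $H^\pm$ be the Cartesian product of $H$ with the complete graph on $[R_\pm]=\{1,\dots,R_\pm\}$. The gap of a product is the smaller of the two gaps, so both $H^+$ and $H^-$ have gap at least $\lambda$.

For $x\in H$, let $\gamma(x)$ be the expected time spent in $A$ during $[0,3T]$ by the walk on $H$ started at $x$. The heat kernel is doubly stochastic, so $\gamma$ has average $3T|A|/|H|$. Let $Z$ be the set of nodes outside $A$ at which $\gamma$ is at most twice this average. By Markov's inequality and (14),

$$|Z|\ge|H|/2-|A|\ge R_+|A|.$$

For each choice of sign, join the nodes of $A\times[R_\pm]$ in $H^\pm$ to distinct nodes of $Z\times\{1\}$ in $H^\mp$. As $A$ and $Z$ are disjoint, the new edges form a matching. Call the resulting graph $G$, and let $q=\pm1$ on $H^\pm$.

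Vectors constant on each class have Rayleigh quotient at most 2. Vectors summing to zero on each class have Rayleigh quotient at least $\lambda$. So $G$ has property 1.

*Step 5: the Fiedler vector of $G$.* The walk on $G$ can be generated from the walks on $H^\pm$ and an independent Poisson clock of rate 1. When the clock rings at a matched node, the walk crosses its matching edge.

Start at any node of $Z\times\{1\}$. The probability of a crossing by time $3T$ is at most the expected time which the walk on $H^\pm$ spends at matched nodes during $[0,3T]$. Such nodes have first coordinate in $A$ or second coordinate 1. This expected time is therefore at most

$$\frac{6T|A|}{|H|}+\int_0^{3T}\Big(\frac1{R_\pm}+e^{-R_\pm t}\Big)dt=o(1).\tag{16}$$

Start instead at $o^\pm=(o,1)\in H^\pm$. By (15), with probability at least $1-e^{-T}-o(1)$ the first ring occurs before time $T$ and at a node of $A\times[R_\pm]$. The walk then lands in $Z\times\{1\}$ in the other class. By (16) and the strong Markov property, it stays in that class until time $3T$ with probability $1-o(1)$.

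Fix nodes $z^\pm\in Z\times\{1\}$ in $H^\pm$, and let $y=e^{-3TL}q$. We have shown that

$$y(z^\pm)=\pm1+o(1),\qquad\pm y(o^\pm)\le2e^{-T}-1+o(1).\tag{17}$$

Let $\phi$ be the component of $y$ along $u_2$. As $\sigma_3\ge\lambda$, (14) gives

$$\|y-\mathrm{av}(q)\mathbf 1-\phi\|_\infty\le\sqrt{|G|}\;e^{-3T\lambda}=o(1).$$

Since $\mathrm{av}(q)=2p-1+o(1)$, it follows from (17) that for large $\lambda$

$$\phi(z^+)=2(1-p)+o(1)>0,\qquad\phi(o^+)\le2(e^{-T}-p)+o(1)<0.$$

So we may take $u_2=\phi$, and property 2 holds. Likewise

$$\phi(z^+)-\phi(z^-)=2+o(1),\qquad\phi(o^+)-\phi(o^-)\le4e^{-T}-2+o(1),$$

and the last quantity is negative for large $\lambda$ if $T>\ln2$. A vector $\alpha\mathbf 1+\beta\phi$ with sign $q$ would then need both $\beta>0$ and $\beta<0$. This proves property 3.

*Step 6: making the graph regular.* Let $\Delta=O(\lambda^3)$ be the largest degree of $G$, and let $R>4\Delta$ be even. Take $R$ disjoint copies of $G$, each labeled by $q$. On the $R$ copies of each node $x$, place the complement of a simple $d_x$-regular graph. The result is simple and $(R-1)$-regular.

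On vectors which agree on all copies, its Laplacian acts as that of $G$. On the orthogonal complement, the added edges alone give a Rayleigh quotient of at least $R-2\Delta>\lambda$. The eigenvectors with eigenvalue below $\lambda$ are therefore those of $G$, repeated on each copy. The same decomposition applies to the subgraph induced by each class. Properties 1–3 are thus preserved, and $R=4\Delta+2$ gives the stated size and degree.

□

In these graphs $s=1$, and a single error is a fraction $e^{-(4T+o(1))\lambda}$ of the nodes. Increasing $R$ in Step 6 preserves this fraction on arbitrarily large graphs. Letting $T$ decrease to $\ln2$ shows that the base 16 in (2) cannot be increased, and that the constant $\frac14$ in (3) cannot be decreased, for any $p$. Letting $T$ decrease to $\ln(1/p)$, and using $\kappa=\sigma_3\ge\lambda$, shows that the exponent $4\kappa\ln(1/p)$ in Theorem 2 is asymptotically optimal as well. As the graphs are regular, these conclusions also hold for the normalized Laplacian.

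Property 3 holds while the ratio $\lambda/s$ tends to infinity. An optimal 2-means partition of the embedding by $(u_1,u_2)$ is a threshold cut of $u_2$, so no constant ratio guarantees recovery by spectral clustering with this rounding. The semidefinite relaxation of [10] recovers the partition whenever $\lambda>4s$, so the two relaxations are separated by a factor of order $\ln n$.

On the hypercube, the largest leak of $q$ is its sensitivity $s$, and Huang's theorem [9] places $q$ in $E_\Lambda$ for every $\Lambda>2s^2$. Theorem 4 shows that no bound in terms of $s$ alone holds on general regular graphs, even when only the signs must be reproduced.

## 5 Conclusions

A margin at every node makes the error of the best spectral cut decay exponentially in the eigenvalue threshold, whereas an average margin gives only inverse linear decay. This paper determined the worst case exponent for the best cut in a low eigenspace and for the Fiedler cut, together with the leading constant of the threshold for exact recovery. Two quantitative points remain open: the true order of the $O(\sqrt\kappa)$ correction in (2), and the best constant for unsupervised rounding with more than two clusters, which Theorem 3 does not attempt to optimize.

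## References

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48, 2020.

[2] J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

[3] M. Boedihardjo, S. Deng, and T. Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627, 2020.

[4] T. Coulhon and A. Sikora. Gaussian heat kernel upper bounds via the Phragmén–Lindelöf theorem. *Proceedings of the London Mathematical Society*, 96, 2008.

[5] A. Damle and Y. Sun. Uniform bounds for invariant subspace perturbations. *SIAM Journal on Matrix Analysis and Applications*, 41, 2020.

[6] M. Fiedler. A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory. *Czechoslovak Mathematical Journal*, 25, 1975.

[7] M. Haase, P.C. Kunstmann, and H. Vogt. On the numerical range of generators of symmetric $L_\infty$-contractive semigroups. *Archiv der Mathematik*, 107, 2016.

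[8] S. Heilman, E. Mossel, and K. Oleszkiewicz. Strong contraction and influences in tail spaces. arXiv:1406.7855, 2014.

[9] H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 190, 2019.

[10] S. Ling and T. Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering. *Foundations of Computational Mathematics*, 20, 2020.

[11] V.A. Liskevich and M.A. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the American Mathematical Society*, 123, 1995.

[12] E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geometric and Functional Analysis*, 26, 2016.

[13] P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. arXiv:2208.01724, 2022.

[14] M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publications Mathématiques de l'IHÉS*, 119, 2014.

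[15] K. Pelckmans, J. Shawe-Taylor, J.A.K. Suykens, and B. De Moor. Margin based transductive graph cuts using linear programming. In *Proceedings of AISTATS*, 2007.

[16] R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM Journal on Computing*, 46, 2017.

[17] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22, 2000.

[18] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[19] A.Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289, 2023.
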